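\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{From Coarse/Fine Splittings to Connected Aggregates:\\
An Asymptotically Sharp Two-Grid Bound for\\ Symmetric Diagonally Dominant M-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much is lost when the C-points of a coarse/fine (C/F) splitting serve as aggregate roots instead of interpolation points.
We consider symmetric positive definite M-matrices with nonnegative row sums and pointwise smoothing.
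A splitting is measured by its ideal interpolation constant $K_*=1/\lambda_{\min}(D_F^{-1}A_{FF})$, which is also the constant of compatible relaxation.
For every splitting with $n_C$ C-points and every integer $k\geq0$, we construct connected aggregates, rooted at the C-points and at no more than $k$ further points, whose two-grid constant is at most $(6+3q)K_*$, where $q=n_C/(k+1)$.
Points attached to the Dirichlet boundary may be left unaggregated.
The factor does not depend on the stencil size, the matrix entries, or the distance from an F-point to the C-points.
As $q\to\infty$, it can be lowered to $q+O(\sqrt{q\ln q})$, and no aggregation with $n_C+k$ aggregates can guarantee a factor below $\lfloor q\rfloor$.
The proof shows that a random aggregation attains $K_*$ exactly in the mean, and then rounds it in one deterministic sweep of polynomial cost.
\end{abstract}

\section{Introduction}\label{sec:intro}
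Discretized diffusion equations and many network models lead to linear systems
\begin{equation}\label{eq:system}
    Ax=f,
\end{equation}
in which $A\in\R^{n\times n}$ is a symmetric positive definite (SPD) M-matrix with nonnegative row sums.
Algebraic multigrid (AMG) solves such systems by pairing a simple smoother with a coarse space computed from $A$~\cite{Stuben,XZ}.

Classical AMG (C-AMG) obtains the coarse space from a coarse/fine (C/F) splitting and interpolates each F-point from several C-points.
The quality of a splitting is well understood.
Falgout and Vassilevski~\cite{FV} showed that the best constant for interpolation from the values at the C-points is
\begin{equation}\label{eq:Kstar}
    K_*=\frac{1}{\lambda_{\min}(D_F^{-1}A_{FF})},
\end{equation}
where $A_{FF}$ is the F-block of $A$ and $D_F$ is its diagonal.
The same number governs compatible relaxation~\cite{Brandt}.
It is attained by ideal interpolation, which is generally dense.

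Unsmoothed aggregation AMG (UA-AMG) uses a piecewise constant interpolation $P$, so that no row has more than one nonzero entry.
Its two-grid constant $K(P)$ is usually estimated by local Poincar\'e inequalities on the aggregates~\cite{NN11,XZ}.
Napov and Notay~\cite{NN12} enforce a prescribed local quality, and the number of aggregates is then an outcome of their algorithm.
Matching algorithms guided by compatible relaxation have been assessed with related quality measures~\cite{DDFZ}.
The two families have also been combined.
St\"uben~\cite{Stuben} treats aggregation as the limiting case of C-AMG in which each F-point interpolates from one C-point, and root-node AMG~\cite{MOSS} widens such an interpolation by energy minimization.

The closest work is the CF-UAMG method of Fan, Hu, Huang, and Xu~\cite{FHHX}.
It takes the C-points as roots, attaches each F-point to its most strongly connected C-point, and creates additional roots where this is not possible.
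Its two-grid constant is shown to be at most $\eta(s-2+\theta)/\theta$.
Here $s$ is the stencil size, $\theta$ is the strength threshold, and $\eta$ bounds the diagonal dominance ratio.
This estimate uses only the strong connection between a point and its root.
It does not reflect the quality of the splitting, it grows with $s$, and it does not cover aggressive splittings~\cite{Stuben,AJ} in which F-points are to be attached to distant roots.

We therefore ask whether a good C/F splitting is always a good set of aggregate roots, and, if not, how many roots must be added.
Let the splitting have $n_C$ C-points, let $k$ additional roots be allowed, and set $q=n_C/(k+1)$.
We construct connected aggregates with
\begin{equation}\label{eq:main}
    K(P)\leq(6+3q)K_* ,
\end{equation}
where points attached to the Dirichlet boundary may be left unaggregated (Theorem~\ref{thm:main}).
For example, $2n_C$ aggregates always suffice for $K(P)\leq9K_*$.
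For large $q$, the factor in \eqref{eq:main} can be replaced by $q+O(\sqrt{q\ln q})$, while the worst case is at least $\lfloor q\rfloor$ (Theorem~\ref{thm:lower}).
Thus the C-points alone can be arbitrarily poor roots, but adding any fixed fraction of their number makes the loss bounded.
To our knowledge, no comparison of this kind was known.
It cannot be obtained from the local estimate used in~\cite{FHHX} (Proposition~\ref{prop:cube}).

The proof has two steps.
First, each F-point chooses a random parent by descending the slowest mode of compatible relaxation.
The resulting forest attains $K_*$ exactly in the mean.
This calculation is a weighted path argument in the manner of~\cite{DS,Kahale}.
Second, the random forest is replaced by one forest that is good for all vectors at once.
This is a matrix-valued analogue of confluent flow rounding~\cite{CKLRSV}.
The theorem of Marcus, Spielman, and Srivastava~\cite{MSS} and its recent algorithmic counterparts, such as~\cite{EJ}, treat sums of separately chosen terms, whereas in a forest one choice affects all points upstream.
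We handle this dependence with a log-determinant potential that does not decrease when subtrees merge.
It builds on the barrier method of~\cite{BSS} and on the use of determinants to count steps of large leverage, as in~\cite{CMP}.

Section~\ref{sec:basics} fixes the notation and the two constants to be compared.
Section~\ref{sec:algorithm} presents the aggregation algorithm, and section~\ref{sec:convergence} proves the convergence bounds.
Section~\ref{sec:examples} analyzes model problems that give lower bounds.
Section~\ref{sec:conclusions} concludes the paper.

\section{Algebraic multigrid preliminaries}\label{sec:basics}
Throughout, $A=(a_{ij})$ is an SPD M-matrix with row sums $\sigma_i\geq0$, indexed by $\Omega=\{1,\ldots,n\}$.
Let $d_i=a_{ii}$, $D=\diag(d_i)$, and $w_{ij}=-a_{ij}$ for $i\neq j$.
We represent the Dirichlet boundary by an additional point $0$, with $w_{i0}=w_{0i}=\sigma_i$, and extend every $x\in\R^n$ by $x_0=0$.
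Then
\begin{equation}\label{eq:energy}
    \|x\|_A^2=\sum_{0\leq i<j\leq n}w_{ij}(x_i-x_j)^2\leq2\|x\|_D^2 .
\end{equation}
The symbols $\preceq$ and $\prec$ refer to the Loewner order.

\subsection{Classical AMG and the ideal constant}
Let $\Omega=C\cup F$ be a splitting into two nonempty sets, and let $n_C=|C|$.
Ideal interpolation and its Galerkin matrix are
\begin{equation*}
    P_*=\begin{pmatrix}-A_{FF}^{-1}A_{FC}\\ I\end{pmatrix},
    \qquad S=P_*^TAP_*\succ0 .
\end{equation*}
The constant \eqref{eq:Kstar} can be written as
\begin{equation}\label{eq:Kstar2}
    K_*=\max_{z\neq0,\ z_C=0}\frac{\|z\|_D^2}{\|z\|_A^2}.
\end{equation}
It is the minimum of $\max_{x\neq0}\|x-Px_C\|_D^2/\|x\|_A^2$ over all $P$ whose C-block is the identity, and $P_*$ is a minimizer~\cite{FV}.
It determines the two-grid rate of ideal interpolation with Jacobi relaxation on the F-points.
With relaxation on all points it gives an upper bound, which need not be attained~\cite{BCKFH}.
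All comparisons in this paper are with $K_*$.

\subsection{Unsmoothed aggregation and the two-grid constant}
An \emph{aggregation} is a partition $\Omega=G_0\cup G_1\cup\cdots\cup G_{n_c}$.
The nonempty sets $G_1,\ldots,G_{n_c}$ are the aggregates, and their indicator vectors are the columns of $P$.
As in~\cite{NN12}, the possibly empty set $G_0$ carries no coarse variable.
The \emph{two-grid constant} is
\begin{equation}\label{eq:K}
    K(P)=\max_{x\neq0}\frac{\min_y\|x-Py\|_D^2}{\|x\|_A^2}.
\end{equation}
With $V_G(x)=\min_{c\in\R}\sum_{i\in G}d_i(x_i-c)^2$, the numerator equals
\begin{equation}\label{eq:variance}
    \sum_{j=1}^{n_c}V_{G_j}(x)+\sum_{i\in G_0}d_ix_i^2 .
\end{equation}
If every point is required to be aggregated, $G_0$ can be made one more, possibly disconnected, aggregate.
This does not increase $K(P)$.

Our aggregations come from forests.
Let $X\subseteq F$ be a set of additional roots.
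Suppose that each $i\in F\setminus X$ has a parent $\pi(i)\in\Omega\cup\{0\}$ with $w_{i\pi(i)}>0$, and that $\pi$ has no cycles.
Following parents from $i\in\Omega$ leads to a point $\rho(i)\in C\cup X\cup\{0\}$.
We set $G_0=\rho^{-1}(0)$ and take the sets $\rho^{-1}(j)$, $j\in C\cup X$, as aggregates.
There are $n_C+|X|$ of them, and each is connected in the graph of $A$.

\section{Flow-based aggregation}\label{sec:algorithm}
Attaching every point along its strongest connection can direct all the resulting errors into the same smooth vector; see section~\ref{sec:cube}.
To prevent this, we keep an $n_C\times n_C$ matrix $N$ that records how much error can still be accepted for each vector in the range of $P_*$.
A subtree is attached to the parent that is cheapest relative to this budget.
If it is too expensive, it becomes a new aggregate.

\subsection{Aggregation procedure}
For an integer $k\geq0$ and a parameter $b>1$, define
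\begin{equation}\label{eq:parameters}
    q=\frac{n_C}{k+1},\qquad
    g=(b-1)\Bigl(1-\frac{\ln(b+1)}{b}\Bigr)>0,\qquad
    u=(b+1)\Bigl(1+\frac qg\Bigr).
\end{equation}
Algorithm~\ref{alg:main} summarizes the procedure, and its stages are specified below.

\begin{algorithm}[htbp]
\caption{Flow-based aggregation from a C/F splitting.}\label{alg:main}
\begin{algorithmic}[1]
\Require Matrix $A$, splitting $\Omega=C\cup F$, integer $k\geq0$, parameter $b>1$.
\Ensure Additional roots $X\subseteq F$ and parent map $\pi$ on $F\setminus X$.
\Statex \textbf{Stage 1: Flow construction}
\State Choose an admissible pair $(\phi,\cE)$, and compute $m_i$ and $p_{ij}$ by \eqref{eq:flow} and \eqref{eq:p}.
\Statex \textbf{Stage 2: Cost initialization}
\State Compute $Q_{ij}$ and $R_i$ by \eqref{eq:QR}.
\State For $i\in F$, set $\hat m_i\gets m_i$ and $B_i,Y_i\gets(b+1)m_iR_i$. For $i\in C\cup\{0\}$, set all three to zero.
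\State $N\gets uS-\sum_{i\in F}Y_i$, \quad $X\gets\emptyset$.
\Statex \textbf{Stage 3: Aggregation sweep}
\For{$i\in F$ in order of nonincreasing $\phi_i$}
    \State $H\gets N+Y_i$, \quad $\ell\gets\tr(H^{-1}B_i)$.
    \If{$\ell\leq b-1$} \Comment{Case 1}
        \State Choose $j$ with $(i,j)\in\cE$ minimizing $\tr\bigl(H^{-1}(Q_{ij}+R_j)\bigr)$, and set $\pi(i)\gets j$.
        \State $B'\gets B_i+(b+1)\hat m_i(Q_{ij}+R_j-R_i)$, \quad $Y'\gets B'-B'(H+B')^{-1}B'$.
        \State $\hat m_j\gets\hat m_j+\hat m_i$, \quad $B_j\gets B_j+B'$, \quad $Y_j\gets Y_j+Y'$, \quad $N\gets H-Y'$.
    \Else \Comment{Case 2}
        \State $X\gets X\cup\{i\}$, \quad $N\gets H-B_i/(b+1)$.
    \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Stage 1: Flow construction}
Let $\phi$ be positive on $F$ and zero on $C\cup\{0\}$.
Let $\cE$ be a set of arcs $(i,j)$ with $w_{ij}>0$ and $\phi_i>\phi_j$.
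Every arc starts in $F$, and $\cE$ has no cycles.
Define the flow and its net outflow at $i\in F$ by
\begin{equation}\label{eq:flow}
    f_{ij}=\begin{cases}w_{ij}(\phi_i-\phi_j),&(i,j)\in\cE,\\0,&\text{otherwise},\end{cases}
    \qquad m_i=\sum_jf_{ij}-\sum_jf_{ji}.
\end{equation}
We call $(\phi,\cE)$ \emph{admissible} if $m_i>0$ for all $i\in F$.
Every F-point then has an outgoing arc, and we set
\begin{equation}\label{eq:p}
    p_{ij}=\frac{f_{ij}}{\sum_lf_{il}},\qquad
    \Lambda=\max_{i\in F}\frac{d_i\phi_i}{m_i}.
\end{equation}

The main example is the \emph{Perron pair}.
Here $\cE$ contains all arcs with $w_{ij}>0$ and $\phi_i>\phi_j$, so that $m=A_{FF}\phi_F$.
On each irreducible diagonal block of $D_F^{-1}A_{FF}$, we let $\phi$ be a positive eigenvector for the smallest eigenvalue of that block.
Such a vector exists by the Perron--Frobenius theorem.
On the block, $d_i\phi_i/m_i$ is the reciprocal of this eigenvalue.
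Hence the Perron pair is admissible, and
\begin{equation}\label{eq:perron}
    \Lambda=K_* .
\end{equation}

\subsubsection{Stage 2: Cost initialization}
Let $\psi_i^T$ be the $i$th row of $P_*$, and let $\psi_0=0$.
Set $R_j=0$ for $j\in C\cup\{0\}$.
For $(i,j)\in\cE$, and for $i\in F$ in order of increasing $\phi_i$, define
\begin{equation}\label{eq:QR}
    Q_{ij}=\frac{(\psi_i-\psi_j)(\psi_i-\psi_j)^T}{\phi_i-\phi_j},\qquad
    R_i=\sum_{j:(i,j)\in\cE}p_{ij}(Q_{ij}+R_j).
\end{equation}
These $n_C\times n_C$ matrices are positive semidefinite.
We regard $Q_{ij}$ as the cost of an arc.
Then $R_i$ is the expected cost of the random path from $i$ with transition probabilities $p_{ij}$.

\subsubsection{Stage 3: Aggregation sweep}
When $i$ is visited, the subtree that ends at $i$ is complete.
The matrix $B_i$ is $b+1$ times its expected final cost, and $Y_i$ is the part of the budget reserved for it.
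The reservation is released, and two cases are distinguished.
\begin{itemize}
    \item \textbf{Case 1:} The cost is small relative to the available budget $H$. The subtree is attached to a parent that is no more expensive than the average. The new reservation $Y'$ is the parallel sum~\cite{AD} of $H$ and the updated cost $B'$.
    \item \textbf{Case 2:} The cost is large. The point $i$ becomes a root, and the cost is charged without the factor $b+1$.
\end{itemize}

\subsection{Algorithmic properties}
Given $(\phi,\cE)$ and $u$, the algorithm takes $O(n^3+n\,n_C^3+\operatorname{nnz}(A)\,n_C^2)$ arithmetic operations.
An exact eigenvector is not essential.
For $0<\lambda<1/K_*$, the matrix $A_{FF}-\lambda D_F$ is an SPD M-matrix.
Hence $\phi_F=(A_{FF}-\lambda D_F)^{-1}\mathbf 1$ is positive, and with all descending arcs it gives an admissible pair with $\Lambda\leq1/\lambda$.
The algorithm is sequential and uses dense matrices.
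Its purpose is to establish what aggregation can achieve, and we do not propose it as a replacement for a parallel setup phase.

\section{Two-grid convergence}\label{sec:convergence}
Let $T=I-P(P^TAP)^{-1}P^TA$, let $J$ be the error propagator of the smoother, and let $E_{\mathrm{TG}}=JT$.
We assume the usual smoothing property
\begin{equation}\label{eq:smoothing}
    \|Je\|_A^2\leq\|e\|_A^2-\alpha\|Ae\|_{D^{-1}}^2\quad\text{for all }e,
    \qquad 0<\alpha\leq1 .
\end{equation}
We begin with a standard fact~\cite{Stuben,NN11,XZ}, whose short proof we include.

\begin{lemma}\label{lem:standard}
If $n_c<n$ and \eqref{eq:smoothing} holds, then $\|E_{\mathrm{TG}}\|_A^2\leq1-\alpha/K(P)$.
The Jacobi smoother $J=I-\frac12D^{-1}A$ satisfies \eqref{eq:smoothing} with $\alpha=\frac12$, and for it
\begin{equation*}
    1-\frac1{K(P)}\leq\|E_{\mathrm{TG}}\|_A^2\leq1-\frac1{2K(P)}.
\end{equation*}
\end{lemma}
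\begin{proof}
The matrix $T$ is the $A$-orthogonal projection onto $Z=\{z:P^TAz=0\}$.
By duality, $\min_y\|x-Py\|_D$ is the maximum of $x^TAz/\|Az\|_{D^{-1}}$ over nonzero $z\in Z$.
Maximizing over $x$ first gives
\begin{equation*}
    K(P)=\max_{0\neq z\in Z}\frac{\|z\|_A^2}{\|Az\|_{D^{-1}}^2}.
\end{equation*}
Since $\|E_{\mathrm{TG}}\|_A=\max_{0\neq z\in Z}\|Jz\|_A/\|z\|_A$, the first claim follows.
For the Jacobi smoother,
\begin{equation*}
    \|e\|_A^2-\|Je\|_A^2=\|Ae\|_{D^{-1}}^2-\tfrac14\|D^{-1}Ae\|_A^2 .
\end{equation*}
By \eqref{eq:energy}, this lies between $\frac12\|Ae\|_{D^{-1}}^2$ and $\|Ae\|_{D^{-1}}^2$, which gives the other claims.
\end{proof}

The proof also shows that $K(P)$ is the smallest admissible value of the approximation constant $\bar\beta_g$ of~\cite{FHHX}.
It remains to estimate $K(P)$.

\subsection{Approximation in the mean}
Fix an admissible pair.
For $x\in\R^n$, set $r_j(x)=0$ for $j\in C\cup\{0\}$, and define
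\begin{equation*}
    c_{ij}(x)=\frac{(x_i-x_j)^2}{\phi_i-\phi_j},\qquad
    r_i(x)=\sum_{j:(i,j)\in\cE}p_{ij}\bigl(c_{ij}(x)+r_j(x)\bigr)
\end{equation*}
for $(i,j)\in\cE$ and $i\in F$, respectively.
Then $y^TQ_{ij}y=c_{ij}(P_*y)$ and $y^TR_iy=r_i(P_*y)$.

\begin{lemma}\label{lem:paths}
For every $x\in\R^n$ and every path $\gamma$ in $\cE$ from $l\in F$ to a point $l'$,
\begin{equation}\label{eq:path}
    d_l(x_l-x_{l'})^2\leq\Lambda m_l\sum_{(i,j)\in\gamma}c_{ij}(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
    \sum_{i\in F}m_ir_i(x)\leq\|x\|_A^2,\qquad \sum_{i\in F}m_iR_i\preceq S .
\end{equation}
\end{lemma}
\begin{proof}
The differences $\phi_i-\phi_j$ along $\gamma$ sum to at most $\phi_l$.
The Cauchy--Schwarz inequality therefore gives $(x_l-x_{l'})^2\leq\phi_l\sum_{\gamma}c_{ij}(x)$.
Since $d_l\phi_l\leq\Lambda m_l$, we obtain \eqref{eq:path}.

Multiplying the definition of $r_i$ by $\sum_jf_{ij}$ gives $\sum_jf_{ij}(r_i-r_j)=\sum_jf_{ij}c_{ij}$, where $j$ runs over the arcs leaving $i$.
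Since $r_j$ vanishes outside $F$,
\begin{equation*}
    \sum_{i\in F}m_ir_i
    =\sum_{(i,j)\in\cE}f_{ij}(r_i-r_j)
    =\sum_{(i,j)\in\cE}f_{ij}c_{ij}
    =\sum_{(i,j)\in\cE}w_{ij}(x_i-x_j)^2 .
\end{equation*}
Each edge occurs in $\cE$ at most once, so the last sum is at most $\|x\|_A^2$.
Taking $x=P_*y$ gives the matrix inequality.
\end{proof}

\begin{theorem}[Exactness in the mean]\label{thm:mean}
Every admissible pair satisfies $\Lambda\geq K_*$.
Moreover,
\begin{equation*}
    \min\ \max_{x\neq0}\ \frac{\mathbb E\sum_{i\in F}d_i(x_i-x_{\rho(i)})^2}{\|x\|_A^2}=K_*,
\end{equation*}
where the minimum is over all probability distributions of maps $\rho:F\to C\cup\{0\}$.
It is attained by a random forest without additional roots.
\end{theorem}
\begin{proof}
If $x_C=0$, the numerator equals $\|x\|_D^2$.
By \eqref{eq:Kstar2}, every distribution therefore has value at least $K_*$.
Now let the F-points choose their parents independently with probabilities $p_{ij}$.
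A path visits each point at most once, so the expected sum of the $c_{ij}(x)$ along the path from $l$ to $\rho(l)$ is $r_l(x)$.
By Lemma~\ref{lem:paths}, the value of this distribution is at most $\Lambda$.
Hence $\Lambda\geq K_*$, and the Perron pair gives equality by \eqref{eq:perron}.
\end{proof}

\subsection{Analysis of the sweep}
Theorem~\ref{thm:mean} controls each vector $x$ separately.
To control all of them with one forest, we measure how far a reservation $Y$ falls short of a cost $B$.
Let $B,Y\succeq0$ be of order $n_C$, and let $\delta\geq0$.
We say that \emph{$Y$ covers $B$ with defect $\delta$} if
\begin{equation}\label{eq:cover}
    \ln\det M-\delta\leq\ln\det(M+Y)-\tr\bigl((M+Y)^{-1}B\bigr)
    \quad\text{for every }M\succ0 .
\end{equation}
The inequality is required for every $M$ because other subtrees change the budget between the time a reservation is made and the time it is released.

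\begin{lemma}\label{lem:cover}
The following statements hold.
\begin{enumerate}
    \item[(a)] Every $B\succeq0$ covers itself with defect $0$.
    \item[(b)] If $Y_1$ covers $B_1$ with defect $\delta_1$ and $Y_2$ covers $B_2$ with defect $\delta_2$, then $Y_1+Y_2$ covers $B_1+B_2$ with defect $\delta_1+\delta_2$.
    \item[(c)] Let $H\succ0$, $B\succeq0$, and $Y=B-B(H+B)^{-1}B$. Then
    \begin{equation*}
        \frac{B}{1+\tr(H^{-1}B)}\preceq Y\prec H,
    \end{equation*}
    and $Y$ covers $B$ with defect $\delta=\tr(H^{-1}B)+\ln\det(H-Y)-\ln\det H\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the tangent inequality for the concave function $\ln\det$ at $M+B$.

For (b), apply \eqref{eq:cover} to the first pair at $M$ and to the second pair at $M+Y_1$.
Add the two inequalities and use $(M+Y_1)^{-1}\succeq(M+Y_1+Y_2)^{-1}$.

Part (c) is invariant under a simultaneous congruence of $H$, $B$, $Y$, and $M$, so we may assume $H=I$.
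Then
\begin{equation*}
    Y=B(I+B)^{-1},\qquad I-Y=(I+B)^{-1},\qquad \delta=\tr B-\ln\det(I+B).
\end{equation*}
The bounds on $Y$ and the inequality $\delta\geq0$ follow by diagonalizing $B$.
Given $M\succ0$, set
\begin{equation*}
    W=I-Y^{1/2}(M+Y)^{-1}Y^{1/2}=\bigl(I+Y^{1/2}M^{-1}Y^{1/2}\bigr)^{-1}\succ0 .
\end{equation*}
Then $\det W=\det M/\det(M+Y)$.
Since $B=Y^{1/2}(I+B)Y^{1/2}$, we also have
\begin{equation*}
    \tr\bigl((M+Y)^{-1}B\bigr)=\tr\bigl((I-W)(I+B)\bigr).
\end{equation*}
Hence the left side of \eqref{eq:cover} minus the right side equals
\begin{equation*}
    \ln\det\bigl(W(I+B)\bigr)+n_C-\tr\bigl(W(I+B)\bigr).
\end{equation*}
The eigenvalues $\xi$ of $W(I+B)$ are positive, and $\ln\xi+1-\xi\leq0$.
This proves \eqref{eq:cover}.
\end{proof}

If following parents from $l$ leads to $j$, let $Q(l,j)$ be the sum of the arc costs \eqref{eq:QR} along this path, with $Q(l,l)=0$.

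\begin{lemma}\label{lem:sweep}
For every admissible pair, Algorithm~\ref{alg:main} is well defined and returns a forest with
\begin{equation*}
    |X|\leq k,\qquad \sum_{l\in F}m_lQ(l,\rho(l))\preceq uS .
\end{equation*}
\end{lemma}
\begin{proof}
Call a point \emph{open} if it lies in $C\cup\{0\}$ or is an F-point that has not been visited.
If $j$ is open or lies in $X$, let $U_j$ be the set of F-points whose current parent path ends at $j$.
This set includes $j$ when $j\in F$.
We show by induction that there are numbers $\delta_j\geq0$ for which the following statements hold between visits.
\begin{enumerate}
    \item[(I1)] If $j$ is open or lies in $X$, then
    \begin{equation*}
        \hat m_j=\sum_{l\in U_j}m_l,\qquad
        B_j=(b+1)\sum_{l\in U_j}m_l\bigl(Q(l,j)+R_j\bigr).
    \end{equation*}
    \item[(I2)] $N\succ0$ and $uS=N+\sum_{j\text{ open}}Y_j+(b+1)^{-1}\sum_{j\in X}B_j$.
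    \item[(I3)] If $j$ is open, then $Y_j\succeq B_j/b$, and $Y_j$ covers $B_j$ with defect $\delta_j$.
    \item[(I4)] $\Phi:=\ln\det N-\sum_{j\text{ open}}\delta_j\geq\ln\det\bigl((u-b-1)S\bigr)+g|X|$.
\end{enumerate}
Initially, $N\succeq(u-b-1)S\succ0$ by \eqref{eq:mean}.
By Lemma~\ref{lem:cover}(a), all four statements hold with $\delta_j=0$.

Consider the visit to $i$, after which $i$ is no longer open.
Write $N$ and $N'$ for the budget before and after the visit.
We have $H=N+Y_i\succ0$, and \eqref{eq:cover} with $M=N$ gives
\begin{equation}\label{eq:release}
    \ln\det N-\delta_i\leq\ln\det H-\ell .
\end{equation}

\emph{Case 1.}
The parent $j$ is open because $\phi_j<\phi_i$.
By (I1),
\begin{equation*}
    B'=(b+1)\sum_{l\in U_i}m_l\bigl(Q(l,i)+Q_{ij}+R_j\bigr)\succeq0,
\end{equation*}
so (I1) is preserved.
Since $R_i$ is a convex combination of the matrices $Q_{ij}+R_j$, the choice of $j$ ensures that
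\begin{equation*}
    \tr(H^{-1}B')\leq\ell\leq b-1 .
\end{equation*}
Lemma~\ref{lem:cover}(c) now gives $N'=H-Y'\succ0$ and $Y'\succeq B'/b$.
It also shows that $Y'$ covers $B'$ with a defect $\delta'\geq0$ satisfying
\begin{equation}\label{eq:move}
    \ln\det N'-\delta'=\ln\det H-\tr(H^{-1}B')\geq\ln\det H-\ell .
\end{equation}
Replace $\delta_j$ by $\delta_j+\delta'$.
Statement (I2) is preserved because $N'+Y'=N+Y_i$, and (I3) is preserved by Lemma~\ref{lem:cover}(b).
By \eqref{eq:release} and \eqref{eq:move}, $\Phi$ does not decrease, which gives (I4).

\emph{Case 2.}
Statements (I1) and (I3) are unaffected.
Since $H\succ Y_i\succeq B_i/b$, the eigenvalues $\xi$ of $H^{-1}B_i$ lie in $[0,b)$.
Thus $N'=H-B_i/(b+1)\succ0$, and (I2) is preserved.
By concavity,
\begin{equation*}
    \ln\Bigl(1-\frac{\xi}{b+1}\Bigr)\geq-\frac{\ln(b+1)}{b}\,\xi,\qquad 0\leq\xi\leq b .
\end{equation*}
Summing over the eigenvalues and using \eqref{eq:release}, we obtain
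\begin{equation*}
    \ln\det N'\geq\ln\det H-\frac{\ln(b+1)}{b}\,\ell
    \geq\ln\det N-\delta_i+\Bigl(1-\frac{\ln(b+1)}b\Bigr)\ell .
\end{equation*}
Since $\ell>b-1$, the potential $\Phi$ increases by at least $g$, which gives (I4).

At termination, the open points are those of $C\cup\{0\}$.
Statements (I1)--(I3) yield
\begin{equation*}
    uS\succeq\frac1{b+1}\sum_{j\in C\cup X\cup\{0\}}B_j\succeq\sum_{l\in F}m_lQ(l,\rho(l)).
\end{equation*}
They also yield $N\preceq uS$, so $\Phi\leq\ln\det(uS)$.
By (I4) and \eqref{eq:parameters},
\begin{equation*}
    g|X|\leq n_C\ln\frac{u}{u-b-1}=n_C\ln\Bigl(1+\frac gq\Bigr)<\frac{n_Cg}{q}=g(k+1).
\end{equation*}
Hence $|X|\leq k$.
\end{proof}

\subsection{Approximation property}
Lemma~\ref{lem:sweep} concerns only the range of $P_*$.
This is why the number of additional roots is governed by $n_C$ and not by $n$.
The $A$-orthogonal complement of this range needs no approximation, because \eqref{eq:Kstar2} already controls it.

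\begin{theorem}[Approximation bound]\label{thm:main}
Let $A$ be an SPD M-matrix with nonnegative row sums, let $\Omega=C\cup F$ be any splitting, and let $k\geq0$ be an integer.
Set $q=n_C/(k+1)$.
For every admissible pair and every $b>1$, Algorithm~\ref{alg:main} returns connected aggregates, rooted at the C-points and at no more than $k$ F-points, and a possibly empty unaggregated set $G_0$, such that
\begin{equation}\label{eq:general}
    K(P)\leq(1+u)\Lambda .
\end{equation}
For the Perron pair, the choices $b=4$ and $b=\sqrt{q\ln q}$ give, respectively,
\begin{equation*}
    K(P)\leq(6+3q)K_*
    \qquad\text{and}\qquad
    K(P)\leq\bigl(q+O(\sqrt{q\ln q})\bigr)K_*\quad(q\to\infty),
\end{equation*}
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Given $x$, set $y=x_C$, $h=P_*y$, and $z=x-h$.
Since $z_C=0$ and $(Ah)_F=0$,
\begin{equation*}
    \|x\|_A^2=\|z\|_A^2+\|h\|_A^2,\qquad \|h\|_A^2=y^TSy .
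\end{equation*}
By \eqref{eq:Kstar2} and Theorem~\ref{thm:mean}, $\|z\|_D^2\leq\Lambda\|z\|_A^2$.

Define $v_l=h_{\rho(l)}$ for $l\in\Omega$.
This vector is constant on each aggregate and zero on $G_0$, so it lies in the range of $P$.
It agrees with $h$ on $C$.
By \eqref{eq:path} and Lemma~\ref{lem:sweep},
\begin{equation*}
    \|h-v\|_D^2=\sum_{l\in F}d_l(h_l-h_{\rho(l)})^2
    \leq\Lambda\sum_{l\in F}m_l\,y^TQ(l,\rho(l))\,y
    \leq\Lambda u\|h\|_A^2 .
\end{equation*}
Consequently,
\begin{equation*}
    \|x-v\|_D\leq\sqrt\Lambda\bigl(\|z\|_A+\sqrt u\,\|h\|_A\bigr)\leq\sqrt{(1+u)\Lambda}\,\|x\|_A,
\end{equation*}
which proves \eqref{eq:general}.

For $b=4$, we have $g=3(1-\frac14\ln5)>\frac53$, and hence $u\leq5+3q$.
In general, $g\geq b-1-\ln(b+1)$.
Thus $u=q+O(b+q\ln b/b)$ for large $b$, and $b=\sqrt{q\ln q}$ gives the last estimate.
\end{proof}

A different admissible pair yields aggregates of the shape used in CF-UAMG, in which every nonroot point strongly depends on its root.

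\begin{corollary}\label{cor:stars}
In the setting of Theorem~\ref{thm:main}, suppose that each $i\in F$ strongly depends on a nonempty set $C_i$ of neighboring C-points, and let
\begin{equation*}
    \tau=\max_{i\in F}\frac{a_{ii}}{\sum_{j\in C_i}|a_{ij}|}.
\end{equation*}
Then one can make at most $k$ F-points singleton aggregates and attach every other $i\in F$ to a root in $C_i$, so that $G_0=\emptyset$ and $K(P)\leq(6+3q)\tau$.
\end{corollary}
\begin{proof}
Take $\phi=1$ on $F$ and $\cE=\{(i,j):i\in F,\ j\in C_i\}$.
Then $m_i=\sum_{j\in C_i}w_{ij}>0$ and $\Lambda=\tau$.
Apply \eqref{eq:general} with $b=4$.
\end{proof}

For such a splitting, the lemmas of~\cite[section~4.1]{FHHX} bound the constant of the strongest-connection rule by $\max_{i\in F}\bigl(a_{ii}/\max_{j\in C_i}|a_{ij}|\bigr)$.
Corollary~\ref{cor:stars} replaces the largest strong C-connection by the sum of all of them, as in the classical estimate for direct interpolation~\cite{Stuben}.
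The price is the factor $6+3q$ and the $k$ additional roots.

\subsection{Uniform two-grid convergence}
\begin{theorem}[Uniform two-grid convergence]\label{thm:uniform}
Let $A$ be an SPD M-matrix with nonnegative row sums, let the smoother satisfy \eqref{eq:smoothing}, and let $\varepsilon>0$.
For every splitting, there is an aggregation with at most $(1+\varepsilon)n_C$ connected aggregates, whose roots include the C-points, such that
\begin{equation*}
    \|E_{\mathrm{TG}}\|_A^2\leq1-\frac{\alpha}{(6+3/\varepsilon)K_*}.
\end{equation*}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $k=\lfloor\varepsilon n_C\rfloor$, so that $q<1/\varepsilon$.
If $n_c<n$, use Lemma~\ref{lem:standard}.
If $n_c=n$, then $E_{\mathrm{TG}}=0$, and the bound holds because $K_*\geq1$.
\end{proof}

Thus every family of splittings with bounded $K_*$ yields a uniformly convergent two-grid UA-AMG method of nearly the same coarse dimension.
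This includes dense matrices and aggressive splittings, and no bound on the diagonal dominance ratio is needed.

\section{Model problems}\label{sec:examples}
We analyze two classes of problems.
The first shows that the dependence on $k$ in Theorem~\ref{thm:main} is asymptotically optimal.
The second shows that neither the strongest-connection rule nor the local estimate of~\cite{FHHX} gives a bound of the same kind.

\subsection{Weighted trees: necessity of additional roots}
The next theorem applies to all aggregations.
The aggregates need not be connected or related to the splitting, and $G_0$ is arbitrary.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\geq0$ and $n_C\geq k+1$ be integers, let $q=n_C/(k+1)$, and let $0<\varepsilon<1$.
For each of the following statements, there are an SPD M-matrix with nonnegative row sums and a splitting with $n_C$ C-points for which it holds.
\begin{enumerate}
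    \item[(a)] The set $C$ is a maximal independent set, $K_*=1$, and every aggregation with at most $n_C+k$ aggregates satisfies $K(P)\geq(1-\varepsilon)\lfloor q\rfloor K_*$.
    \item[(b)] Each row has at most four nonzero entries, and every aggregation with at most $n_C+k$ aggregates satisfies $K(P)\geq\frac12(1-\varepsilon)\lfloor q\rfloor K_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L$ be large; all limits are taken as $L\to\infty$.
The graph has $k+1$ components.
Distribute the C-points so that each component has some number $\nu\geq\lfloor q\rfloor$ of them.
Each C-point $c$ has row sum $1/L$, is joined to a private F-point $c'$ with weight $L^3$, and is joined to the \emph{core} of its component with weight $1$.
All other row sums are zero.
The core consists of F-points:
\begin{itemize}
    \item In (a), it is a single point $a$, so $d_a=\nu$.
    \item In (b), it is a path $a=a_0,a_1,\ldots,a_\nu$. The first edge has weight $L^2$, the others have weight $L$, and the $j$th C-point is joined to $a_j$. Thus $d_a=L^2$.
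\end{itemize}
Every component has a positive row sum, so $A$ is SPD.
Let $\Delta$ be the smallest value of $d_a$ over the components.

Mark the C-points and the $k+1$ points $a$.
For large $L$, every marked point $j$ has $d_j\geq\Delta$.
There are $n_C+k+1$ marked points, so either one lies in $G_0$ or two lie in the same aggregate.

Suppose that a C-point $c$ shares an aggregate with another marked point $j$.
Let $x$ be the indicator vector of $\{c,c'\}$.
Then $\|x\|_A^2=1+1/L$, and \eqref{eq:variance} is at least
\begin{equation*}
    \frac{d_cd_j}{d_c+d_j}\geq\frac1{L^{-3}+\Delta^{-1}}=(1-o(1))\Delta .
\end{equation*}
Otherwise, a marked point lies in $G_0$ or shares an aggregate with a marked point of another component.
Let $x$ be the indicator vector of its component.
Then $\|x\|_A^2\leq n_C/L$, and \eqref{eq:variance} is at least $\Delta/2$.
In all cases,
\begin{equation*}
    K(P)\geq(1-o(1))\Delta .
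\end{equation*}

In (a), $A_{FF}$ is diagonal, so $K_*=1$, and $\Delta\geq\lfloor q\rfloor$.

In (b), $\Delta=L^2$, and the blocks of $A_{FF}$ correspond to the points $c'$ and to the cores.
The points $c'$ give the ratio $1$ in \eqref{eq:Kstar2}.
Let $z$ be supported on a core, with $\|z\|_A=1$.
The edges of weight $1$ give $\sum_{j=1}^\nu z_{a_j}^2\leq1$, so $|z_{a_j}|\leq\nu^{-1/2}$ for some $j$.
Any two values of $z$ on the core differ by at most $\sqrt{\nu/L}$.
The diagonal entries of the core sum to $2L^2+O(L)$.
Hence $K_*\leq(2+o(1))L^2/\lfloor q\rfloor$, which proves (b).
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case value of $\min_PK(P)/K_*$, over aggregations with at most $n_C+k$ aggregates, is $(1+o(1))q$ as $q\to\infty$.
This holds whether or not the aggregates are required to be connected.
By Lemma~\ref{lem:standard}, the loss appears in the actual convergence rate with Jacobi smoothing.

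The splitting in (a) is a natural one.
For a fixed strength threshold and large $L$, each C-point strongly influences two points, each $c'$ influences one, and each core influences none.
PMIS~\cite{PMIS}, the coarsening used in~\cite{FHHX}, ranks points by this count and therefore selects exactly $C$.

\subsection{Hypercubes: limits of local estimates}\label{sec:cube}
Suppose that $G_0=\emptyset$.
The local estimate of~\cite{FHHX}, which is of the type developed in~\cite{NN11}, reads $K(P)\leq\max_G\mu_G^{-1}$.
Here $\mu_G>0$ is any constant such that
\begin{equation}\label{eq:local}
    \mu_GV_G(x)\leq\sum_{i,j\in G,\ i<j}w_{ij}(x_i-x_j)^2+\sum_{i\in G}\sigma_ix_i^2
    \quad\text{for all }x .
\end{equation}
Let $\Omega=\{0,1\}^\nu$, $\nu\geq2$, be the hypercube graph.
Give weight $2$ to the edges in the first coordinate direction and weight $1$ to the others, and let all row sums be $1$.
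Then $d_i=\nu+2$, and all edges are strong for $\theta\leq\frac12$.
Let $C$ be the set of points with even coordinate sum.
Then $A_{FF}$ is diagonal and $K_*=1$.

\begin{proposition}\label{prop:cube}
For this matrix and splitting, the following statements hold.
\begin{enumerate}
    \item[(a)] Attaching every F-point to its most strongly connected C-point gives $K(P)\geq(\nu+2)/5$. If up to half of the F-points are then made singletons, $K(P)\geq(\nu+2)/10$.
    \item[(b)] Every set $G$ with $|G|\geq2$ has $\mu_G^{-1}\geq(\nu+2)/5$.
    \item[(c)] There is a partition of $\Omega$ into at most $3n/4$ connected aggregates with $K(P)\leq16$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a), the aggregates are the edges in the first direction.
Let $x=\pm1$ according to the first coordinate.
Then $Ax=5x$, so $\|x\|_A^2=5n$, and each of the $n/2$ pairs has $V_G(x)=2(\nu+2)$.
Both bounds follow from \eqref{eq:variance}.

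For (b), choose a coordinate that is not constant on $G$, and let $p\in(0,1)$ be its mean on $G$.
Let $x$ be this coordinate minus $p$, and set $\zeta=|G|p(1-p)$.
Then $\sum_{i\in G}x_i^2=\zeta$ and $V_G(x)=(\nu+2)\zeta$.
The edges within $G$ in the chosen direction form a matching, so there are at most $|G|\min(p,1-p)\leq2\zeta$ of them.
Each has weight at most $2$.
Hence the right side of \eqref{eq:local} is at most $5\zeta$.

For (c), apply Corollary~\ref{cor:stars} with $k=n/4$.
Then $q<2$ and $\tau=(\nu+2)/(\nu+1)\leq\frac43$.
\end{proof}

The linear dependence on the stencil size in~\cite{FHHX} is therefore attained by the strongest-connection rule.
On this problem it is removed by a different assignment of the F-points, although the local estimate cannot detect the improvement.

\section{Conclusions}\label{sec:conclusions}
For SPD M-matrices with nonnegative row sums, unsmoothed aggregation has been compared with the ideal interpolation constant $K_*$ of an arbitrary C/F splitting.
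A random forest rooted at the C-points and the boundary attains $K_*$ in the mean.
A single forest with at most $k$ additional roots attains it up to the factor $6+3n_C/(k+1)$, and the worst-case factor is asymptotic to $n_C/(k+1)$ as this ratio grows.
Additional roots, which CF-UAMG creates only for points without a suitable strong connection, can thus be necessary even when every F-point strongly depends on a C-point.

The results concern two-grid methods with pointwise smoothing and an exact coarse solve, and they do not imply uniform convergence of a multilevel cycle.
Whether the same guarantee can be obtained by a parallel setup of nearly linear cost remains open.

\end{document}
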